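# A Dual Criterion for Large Subdifferentials and Applications to Second Order Rectifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1\le k<n$. Among the Borel subsets of $\mathbb R^n$ of $\sigma$-finite $k$-dimensional measure, we characterize those on which some convex function has, almost everywhere, a subdifferential of dimension at least $n-k$. The criterion is a linear inequality on the Hessians of convex functions, and it presupposes no regularity of the set. As a consequence, every rectifiable varifold with locally bounded first variation is covered almost everywhere by countably many submanifolds of class $C^2$, with no assumption on its multiplicity. If the multiplicity is bounded away from zero, the normal part of the generalized mean curvature agrees almost everywhere with the mean curvature of these submanifolds.

**Key words:** Approximate subdifferential, singular set of a convex function, optimal transport, second order rectifiability, varifold.

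## 0. Introduction

Let $\varphi$ be a proper lower semicontinuous convex function on $\mathbb R^n$ whose conjugate $\psi=\varphi^*$ is finite. Consider the family of problems

$$\text{minimize }\ \varphi(p)-\langle x,p\rangle\ \text{ over } p\in\mathbb R^n .$$

For $\varepsilon\ge0$, the $\varepsilon$-minimizers form the approximate subdifferential

$$\partial_\varepsilon\psi(x)=\{p:\ \psi(z)\ge\psi(x)+\langle p,z-x\rangle-\varepsilon\ \text{ for all } z\}$$

([23], Prop. 0.2). The calculus of Volle [23] computes the exact solution set $\partial\psi(x)$ from such approximate objects, in particular when $\psi$ is a given upper envelope. We study the inverse question: given a set $E$ of parameters, can $\psi$ be chosen so that the solution set is large for almost every $x\in E$?

Throughout, $1\le k<n$ and $m=n-k$. We write $\mathcal H^k$ for Hausdorff measure, $\operatorname{vol}_d$ for Lebesgue measure on $\mathbb R^d$, and $\omega_d$ for the volume of the unit ball. The set of convex $1$-Lipschitz functions on $\mathbb R^n$ is denoted by $\mathcal C$, and $\mathcal C^2$ consists of those of class $C^2$. We put

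$$S_m(\psi)=\{x:\ \dim\partial\psi(x)\ge m\}.$$

A set is called *$C^2$-rectifiable* if it is covered, up to an $\mathcal H^k$-null set, by countably many $k$-dimensional submanifolds of class $C^2$. By a theorem of Alberti [1] (see also Zajíček [24]),

$$S_m(\psi)\ \text{ is $C^2$-rectifiable for every finite convex function }\psi. \tag{1}$$

The converse constructions in [1] and [24] start from a covering of $E$ by regular surfaces. Our criterion needs no such covering, so it can be used to produce one.

Let $\mu$ be a nonnegative Radon measure on an open set $U\subset\mathbb R^n$. Let $M$ be a locally $\mu$-integrable Borel field of symmetric positive semidefinite matrices. We call $(M,\mu)$ a *tension* on $U$ if

$$\sup_{\psi\in\mathcal C^2}\int_K\operatorname{tr}(M\,D^2\psi)\,d\mu<+\infty\qquad\text{for every compact }K\subset U. \tag{2}$$

Our main result (Theorem 1.4) concerns a tension and a Borel set $E\subset U$ of $\sigma$-finite $\mathcal H^k$ measure on which $\operatorname{rank}M\ge k$. It provides a function $\psi\in\mathcal C$ such that $\mu$-almost all of $E$ lies in $S_m(\psi)$. Thus, if no convex function can bend too much on $E$ in $k$ directions, then some convex function has a kink on $E$ in $n-k$ directions. Theorem 1.5 adds the converse.

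Condition (2) often follows from one integration by parts, and Section 2 exploits this. For any $k$-varifold with locally bounded first variation, the set of points of positive upper $k$-density is $C^2$-rectifiable (Theorem 2.3). This was proved by Menne [16] for integer multiplicities, and by Santilli [19] for bounded mean curvature and density bounded below. For rectifiable varifolds with locally bounded first variation and multiplicity bounded away from zero, we also identify the normal part of the mean curvature (Theorem 2.5).

We begin with two elementary facts. The first replaces subgradients at nearby points by approximate subgradients at one point, as in the formula for an upper envelope in [23], Section 2.2.

**PROPOSITION 0.1.** *Let $\psi_j\in\mathcal C$ converge pointwise to $\psi$, let $0\le\varepsilon_j\to0$, and let $Q:\mathbb R^n\to\mathbb R^m$ be a coordinate projection. Then, for every $x$,*

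$$\partial\psi_j(z)\subset\partial_{2\varepsilon_j}\psi_j(x)\quad\text{whenever } |z-x|\le\varepsilon_j,$$

$$\limsup_j\ \operatorname{vol}_m Q\big(\partial_{2\varepsilon_j}\psi_j(x)\big)\le\operatorname{vol}_m Q\big(\partial\psi(x)\big).$$

*Proof.* All approximate subgradients of $\psi_j$ have norm at most $1$. In the subgradient inequality at $z$, replacing $z$ by $x$ changes each of two terms by at most $\varepsilon_j$. This gives the inclusion.

Every cluster point of a sequence $p_j\in\partial_{2\varepsilon_j}\psi_j(x)$ belongs to $\partial\psi(x)$. So the projected sets eventually lie in any prescribed neighbourhood of the compact set $Q(\partial\psi(x))$, and the inequality follows. ∎

In particular, $x\mapsto\operatorname{vol}_mQ(\partial\psi(x))$ is upper semicontinuous. A convex set has dimension at least $m$ exactly when one of its coordinate projections on $\mathbb R^m$ has positive volume. Therefore $S_m(\psi)$ is a Borel set.

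**PROPOSITION 0.2.** *For every sequence $(\psi_i)_{i\ge1}$ in $\mathcal C$ there is $\psi\in\mathcal C$ with $S_m(\psi)\supset\bigcup_iS_m(\psi_i)$.*

*Proof.* Take $\psi=\sum_i2^{-i}(\psi_i-\psi_i(0))$. Each $\psi-2^{-i}\psi_i$ is finite and convex, so $\partial\psi(x)$ contains a translate of $2^{-i}\partial\psi_i(x)$. ∎

## 1. Large Subdifferentials on a Prescribed Set

We use three classical results about finite convex functions $h$ on $\mathbb R^d$.

**(A)** ([12], Ch. 6.) The function $h$ has a second order Taylor expansion at almost every point. Its Hessian $D^2h$ in this sense is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite measure. For a standard mollifier $\rho_\delta$ supported in the ball of radius $\delta$, one has $D^2(h*\rho_\delta)\ge(D^2h)*\rho_\delta$ everywhere, and $D^2(h*\rho_\delta)\to D^2h$ almost everywhere.

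**(B)** ([15], Sect. 4.) For every compact set $K$,
$$\int_K\det D^2h\le\operatorname{vol}_d\big(\partial h(K)\big).$$

**(C)** ([10]; [15], Sect. 4.) For every compact set $T$ of positive volume, there is a convex $1$-Lipschitz function $h$ on $\mathbb R^d$ with
$$\det D^2h=\frac{\omega_d}{\operatorname{vol}_dT}\quad\text{almost everywhere on }T.$$

In (C), $\nabla h$ transports the uniform probability on $T$ to the uniform probability on the unit ball. To make $h$ globally $1$-Lipschitz, one replaces it by the upper envelope of its affine minorants with slopes in that ball. This preserves $\nabla h$ almost everywhere on $T$.

### 1.1. THE CASE OF A GRAPH

Combining a transport map with the arithmetic-geometric mean inequality is an idea that goes back to Gromov's proof of the isoperimetric inequality. Serre [21] applied it to positive divergence-free tensors. Castillon [11] and Brendle and Eichmair [9] applied it to smooth submanifolds. These works derive integral inequalities. Here we transport thin tubes around an irregular set, in order to force the limiting potential to be nondifferentiable.

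Write $x=(y,w)\in\mathbb R^k\times\mathbb R^m$, $\pi x=y$ and $Qx=w$. Let $F\subset\mathbb R^k$ be compact with positive volume, and let $g:F\to\mathbb R^m$ be continuous. Let $G$ be a Borel map from $F$ to the $m\times k$ matrices, and put

$$\gamma(y)=(y,g(y)),\qquad J(y)=\begin{pmatrix}I_k\\ G(y)\end{pmatrix}.$$

No relation between $G$ and $g$ is assumed.

**PROPOSITION 1.1.** *Suppose that, for some $L\in\,]0,+\infty[$,*

$$\int_F\operatorname{tr}\big(J(y)^TD^2\psi(\gamma(y))J(y)\big)\,dy\le L\qquad\text{for all }\psi\in\mathcal C^2. \tag{3}$$

*Then there is $\psi\in\mathcal C$ such that*

$$\int_F\operatorname{vol}_mQ\big(\partial\psi(\gamma(y))\big)\,dy\ \ge\ \omega_n\Big(\frac{k\operatorname{vol}_kF}{L}\Big)^k. \tag{4}$$

*Proof.* For $\varepsilon>0$, the compact set

$$T_\varepsilon=\{(y,w):\ y\in F,\ |w-g(y)|\le\varepsilon\}$$

has volume $v_\varepsilon=\omega_m\varepsilon^m\operatorname{vol}_kF$. By (C), there is $\psi_\varepsilon\in\mathcal C$ with $\psi_\varepsilon(0)=0$ and $\det D^2\psi_\varepsilon=\omega_n/v_\varepsilon$ almost everywhere on $T_\varepsilon$. Define, almost everywhere on $T_\varepsilon$,

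$$t=\frac1k\operatorname{tr}\big(J(y)^TD^2\psi_\varepsilon(y,w)J(y)\big),\qquad s=\det D^2_{ww}\psi_\varepsilon(y,w).$$

The class $\mathcal C^2$ is invariant under translations. We may therefore apply (3) to $(\psi_\varepsilon*\rho_\delta)(\,\cdot+(0,u))$ and integrate over $|u|\le\varepsilon$. Letting $\delta\to0$, we obtain from (A) and Fatou's lemma

$$\int_{T_\varepsilon}t\le\frac Lk\,\omega_m\varepsilon^m=\frac{L\,v_\varepsilon}{k\operatorname{vol}_kF}. \tag{5}$$

The matrix $R=\begin{pmatrix}I_k&0\\ G&I_m\end{pmatrix}$ has determinant $1$. The diagonal blocks of $R^TD^2\psi_\varepsilon R$ are $J^TD^2\psi_\varepsilon J$ and $D^2_{ww}\psi_\varepsilon$. By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. With the arithmetic-geometric mean inequality, this gives

$$\frac{\omega_n}{v_\varepsilon}\le t^ks\quad\text{almost everywhere on }T_\varepsilon .$$

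Take the $(k+1)$-th root, integrate, and apply Hölder's inequality:

$$\omega_nv_\varepsilon^{\,k}\le\Big(\int_{T_\varepsilon}t\Big)^k\int_{T_\varepsilon}s .$$

By (5), we reach a bound that does not depend on $\varepsilon$:

$$\int_F s_\varepsilon(y)\,dy\ge\omega_n\Big(\frac{k\operatorname{vol}_kF}{L}\Big)^k,\qquad\text{where }\ s_\varepsilon(y):=\int_{|w-g(y)|\le\varepsilon}s(y,w)\,dw. \tag{6}$$

For almost every $y$, the matrix $D^2_{ww}\psi_\varepsilon(y,w)$ is the Hessian of the convex function $\psi_\varepsilon(y,\cdot)$ at almost every $w$. The subdifferential of that function at $w$ is $Q(\partial\psi_\varepsilon(y,w))$. So (B) and Proposition 0.1 give, for almost every $y\in F$,

$$s_\varepsilon(y)\le\operatorname{vol}_mQ\big(\partial_{2\varepsilon}\psi_\varepsilon(\gamma(y))\big)\le\omega_m .$$

By Ascoli's theorem, there is a sequence $\varepsilon_j\to0$ along which $\psi_{\varepsilon_j}$ converges to some $\psi\in\mathcal C$. Proposition 0.1 yields

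$$\limsup_js_{\varepsilon_j}(y)\le\operatorname{vol}_mQ\big(\partial\psi(\gamma(y))\big)\quad\text{for almost every }y\in F.$$

The functions $s_{\varepsilon_j}$ are uniformly bounded, so (4) follows from (6) and the reverse Fatou lemma. ∎

### 1.2. THE GENERAL CASE

The first lemma is a classical estimate of Aleksandrov–Krylov type (compare [14], Ch. 2).

**LEMMA 1.2.** *Let $\nu$ be a finite nonnegative Borel measure on $\mathbb R^k$. Suppose that $\int\Delta h\,d\nu\le L<+\infty$ for all convex $1$-Lipschitz functions $h$ of class $C^2$. Then $\nu$ is absolutely continuous.*

*Proof.* Let $K$ be a nonempty compact set of volume zero, and let $K_\delta$ be its closed $\delta$-neighbourhood. Take $h$ as in (C) with $T=K_\delta$. Then

$$\operatorname{tr}D^2h\ge k\,(\omega_k/\operatorname{vol}_kK_\delta)^{1/k}\quad\text{almost everywhere on }K_\delta .$$

By (A), the same lower bound holds for $\Delta(h*\rho_\delta)$ at every point of $K$. Hence $\nu(K)\le(L/k)(\operatorname{vol}_kK_\delta/\omega_k)^{1/k}$, which tends to $0$ with $\delta$. ∎

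**LEMMA 1.3.** *Let $(M,\mu)$ be a tension on $U$, and let $f$ be of class $C^2$ on an open subset of $U$. Then $M\nabla f=0$ at $\mu$-almost every point of $\{f=0\}$.*

*Proof.* Fix a compact set $K\subset\{f=0\}$. After multiplying by a cutoff equal to $1$ near $K$, we may assume $f\in C^2_c(\mathbb R^n)$. The function $f_\varepsilon=(f^2+\varepsilon^2)^{1/2}$ satisfies

$$|\nabla f_\varepsilon|\le|\nabla f|,\qquad D^2f_\varepsilon=\frac f{f_\varepsilon}D^2f+\frac{\varepsilon^2}{f_\varepsilon^3}\nabla f\,\nabla f^T .$$

So there is a constant $c>0$, independent of $\varepsilon$, such that $f_\varepsilon+c(1+|x|^2)^{1/2}$ is convex. Its Lipschitz constant is bounded independently of $\varepsilon$, and its Hessian on $K$ is at least $\varepsilon^{-1}\nabla f\,\nabla f^T$. By (2),

$$\int_K\langle M\nabla f,\nabla f\rangle\,d\mu=O(\varepsilon).$$

The integral is therefore zero, and $M\ge0$ gives the conclusion. ∎

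**THEOREM 1.4.** *Let $(M,\mu)$ be a tension on $U$. Let $E\subset U$ be a Borel set of $\sigma$-finite $\mathcal H^k$ measure on which $\operatorname{rank}M\ge k$. Then:*

*(i) the restriction of $\mu$ to $E$ is absolutely continuous with respect to $\mathcal H^k$;*

*(ii) there is $\psi\in\mathcal C$ with $\dim\partial\psi(x)\ge n-k$ for $\mu$-almost every $x\in E$;*

*(iii) $\mu$-almost all of $E$ is covered by countably many $k$-dimensional $C^2$ submanifolds $N_i$, and the range of $M(x)$ equals $T_xN_i$ for $\mu$-almost every $x\in E\cap N_i$.*

*Proof.* A positive semidefinite matrix of rank at least $k$ has a positive definite principal submatrix of order $k$. So $E$ is a countable union of Borel sets, each relatively compact in $U$ and of finite $\mathcal H^k$ measure, on each of which one fixed submatrix is uniformly positive definite. By Proposition 0.2, it suffices to treat one such set. After permuting coordinates, we thus assume that $E$ is relatively compact in $U$, that $\mathcal H^k(E)<+\infty$, and that

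$$M=\begin{pmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{pmatrix},\qquad M_{11}\ge cI_k\ \text{ on }E,\qquad c>0 .$$

Put $G=M_{21}M_{11}^{-1}$ and $J=\begin{pmatrix}I_k\\ G\end{pmatrix}$. The Schur complement of $M_{11}$ is positive semidefinite, so $M\ge JM_{11}J^T\ge cJJ^T$. By (2), there is $L\in\,]0,+\infty[$ with

$$\int_E\operatorname{tr}(J^TD^2\psi\,J)\,d\mu\le L\qquad\text{for all }\psi\in\mathcal C^2. \tag{7}$$

For $\psi(y,w)=h(y)$, the integrand equals $\Delta h(y)$. Lemma 1.2 then shows that

$$\mu\big(E\cap\pi^{-1}(Y)\big)=0\quad\text{whenever }\operatorname{vol}_kY=0. \tag{8}$$

Since $\pi$ maps $\mathcal H^k$-null sets to sets of volume zero, (i) follows.

By Proposition 0.2, the supremum of $\mu(E\cap S_m(\psi))$ over $\psi\in\mathcal C$ is attained, say at $\psi_0$. Suppose that (ii) fails. Then $E\setminus S_m(\psi_0)$ contains a compact set $K$ with $\mu(K)>0$.

We extract a graph from $K$. Since $\mathcal H^k(K)<+\infty$, the fibre $K\cap\pi^{-1}(y)$ is finite for almost every $y$ ([13], 2.10.25). By (8), $\mu$-almost every point of $K$ lies in a finite fibre. For a closed ball $D\subset\mathbb R^m$ with rational centre and radius, put $K_D=K\cap(\mathbb R^k\times D)$. Let $\Gamma_D$ be the set of points of $K_D$ that are alone in their fibre in $K_D$. It is Borel, because $K_D\setminus\Gamma_D$ is the union over $j\ge1$ of the compact sets

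$$\{x\in K_D:\ \exists x'\in K_D,\ \pi x'=\pi x,\ |x'-x|\ge1/j\}.$$

Every point of a finite fibre belongs to some $\Gamma_D$. Hence there is a compact set $\Gamma\subset K$, with $\mu(\Gamma)>0$, on which $\pi$ is injective. It is the graph of a continuous map $g$ on $\pi(\Gamma)$.

By (8), the image under $\pi$ of the restriction of $\mu$ to $\Gamma$ has a density. Choose a compact set $F\subset\pi(\Gamma)$ of positive volume on which this density is at least some $c'>0$. Then (7) implies (3), with $L/c'$ in place of $L$ and $J(\gamma(y))$ in place of $J(y)$.

Proposition 1.1 provides $\psi_1\in\mathcal C$ such that $\gamma(y)\in S_m(\psi_1)$ for all $y$ in a subset of $F$ of positive volume. Thus $\mu(K\cap S_m(\psi_1))>0$. Applying Proposition 0.2 to $\psi_0$ and $\psi_1$ contradicts the maximality of $\psi_0$. This proves (ii).

The covering in (iii) follows from (i), (ii) and (1). Applied to local equations of $N_i$, Lemma 1.3 shows that the range of $M(x)$ lies in $T_xN_i$ for $\mu$-almost every $x\in N_i\cap U$. On $E$, the rank assumption forces equality. ∎

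The criterion is also necessary.

**THEOREM 1.5.** *For a Borel set $E\subset\mathbb R^n$ of $\sigma$-finite $\mathcal H^k$ measure, the following are equivalent:*

*(a) there is $\psi\in\mathcal C$ such that $\partial\psi(x)=\operatorname{argmin}(\psi^*-\langle x,\cdot\rangle)$ has dimension at least $n-k$ for $\mathcal H^k$-almost every $x\in E$;*

*(b) $E$ is $C^2$-rectifiable;*

*(c) there is a tension $(M,\mu)$ on $\mathbb R^n$ such that $\operatorname{rank}M\ge k$ on $E$ and every $\mu$-null subset of $E$ is $\mathcal H^k$-null.*

*Proof.* Theorem 1.4 gives (c) ⇒ (a), and (1) gives (a) ⇒ (b).

Assume (b). There are $C^2$ submanifolds $N_i$ and nonnegative functions $\theta_i\in C^1_c(N_i)$ such that the sets $\{\theta_i>0\}$ cover $\mathcal H^k$-almost all of $E$. Let $P_i$ be the orthogonal projection on the tangent space of $N_i$, and let $H_{N_i}$ be the mean curvature vector. For $\psi\in\mathcal C^2$, the divergence theorem gives

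$$\int_{N_i}\theta_i\operatorname{tr}(P_iD^2\psi)\,d\mathcal H^k=-\int_{N_i}\langle\nabla^{N_i}\theta_i+\theta_iH_{N_i},\nabla\psi\rangle\,d\mathcal H^k\le L_i,$$

with $L_i$ independent of $\psi$. Let $\mu_i$ be the measure $\theta_i\mathcal H^k$ on $N_i$. After multiplying the $\theta_i$ by small positive constants, we have $\sum_i(L_i+\mu_i(\mathbb R^n))<+\infty$.

Define $\mu=\sum_i\mu_i$ and $M\mu=\sum_iP_i\mu_i$. This is a tension. At $\mu$-almost every point, $M$ is a convex combination of projections of rank $k$, so its rank is at least $k$. Modifying $M$ on a $\mu$-null set gives (c). ∎

**REMARK.** The rank assumption cannot be lowered to $k-1$. In $\mathbb R^3$, take $k=2$ and $E=E_0\times\mathbb R$, where $E_0\subset\mathbb R^2$ is any Borel set of finite length. Let $\mu$ be the product of length on $E_0$ with Lebesgue measure, and let $M=e_3e_3^T$. Then (2) holds, however irregular $E_0$ may be.

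## 2. Second Order Rectifiability

For a Radon measure $\mu$ on $U$, consider the Borel set

$$E_k(\mu)=\Big\{x\in U:\ \limsup_{r\to0}r^{-k}\mu(B(x,r))>0\Big\}.$$

By the standard density estimate ([13], 2.10.19),

$$E_k(\mu)\text{ has $\sigma$-finite $\mathcal H^k$ measure, and its $\mu$-null subsets are $\mathcal H^k$-null.} \tag{9}$$

### 2.1. POSITIVE SOLUTIONS OF A BALANCE EQUATION

First order rectifiability of measures under linear differential constraints is studied in [4]. For positive semidefinite matrix measures we obtain a second derivative.

Let $M\ge0$ be a locally $\mu$-integrable Borel field of symmetric matrices. Suppose that there are a vector Radon measure $b$ and a signed Radon measure $\lambda$ such that

$$\sum_{i,j}\partial_i\partial_j(M_{ij}\mu)=\operatorname{div}b+\lambda\quad\text{in the sense of distributions on }U. \tag{10}$$

This holds whenever $\operatorname{div}(M\mu)$ is a Radon measure. It also covers stationary Fokker–Planck equations with locally $\mu$-integrable coefficients.

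Given a compact set $K\subset U$, choose $\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\chi=1$ on $K$. Let $\psi\in\mathcal C^2$, normalized by $\psi(0)=0$. By mollification, (10) can be tested with $\chi\psi$, which gives

$$\int\chi\operatorname{tr}(MD^2\psi)\,d\mu=-\int\langle\nabla(\chi\psi),db\rangle+\int\chi\psi\,d\lambda-\int\big(2\langle M\nabla\chi,\nabla\psi\rangle+\psi\operatorname{tr}(MD^2\chi)\big)d\mu .$$

The right side is bounded independently of $\psi$, so $(M,\mu)$ is a tension. Theorem 1.4 and (9) now yield the following result.

**THEOREM 2.1.** *If $M\ge0$ and $\mu$ satisfy (10), then the set $\{x\in E_k(\mu):\operatorname{rank}M(x)\ge k\}$ is $C^2$-rectifiable. At $\mu$-almost every point of this set, the range of $M$ is the tangent space of the covering submanifolds through that point.*

Itô's formula can replace the integration by parts.

**COROLLARY 2.2.** *Let $X$ be a continuous semimartingale in $\mathbb R^n$. Put $c_t=\operatorname{tr}\langle X\rangle_t$ and $a_t=d\langle X\rangle_t/dc_t$. Let $E$ be a Borel set of $\sigma$-finite $\mathcal H^k$ measure that meets every $k$-dimensional $C^2$ submanifold in an $\mathcal H^k$-null set. Then, almost surely,*

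$$\int_0^\infty\mathbf 1_{\{X_t\in E,\ \operatorname{rank}a_t\ge k\}}\,dc_t=0 .$$

*Proof.* By stopping, we may assume that $|X-X_0|$, $c$, and the total variation of the finite variation part of $X$ are bounded. Define a finite matrix measure by

$$A(B)=\mathbb E\int\mathbf 1_{\{X_t\in B,\ \operatorname{rank}a_t\ge k\}}\,a_t\,dc_t ,$$

and write $A=M\mu$ with $\mu=\operatorname{tr}A$. Itô's formula bounds $\mathbb E\int\operatorname{tr}(a_tD^2\psi(X_t))\,dc_t$ uniformly over $\psi\in\mathcal C^2$. The integrand is nonnegative, so $(M,\mu)$ is a tension.

For $\mu$-almost every $x$, the matrix $M(x)$ is an average of positive semidefinite matrices of rank at least $k$. Its rank is therefore at least $k$. Parts (i) and (iii) of Theorem 1.4 give $\mu(E)=0$. ∎

### 2.2. VARIFOLDS

We follow [2] and [22], and identify a $k$-plane with the orthogonal projection on it. A *$k$-varifold* in $U$ is a Radon measure $V$ on the product of $U$ with the set of $k$-planes. Let $\mu$ be its marginal on $U$, and let $(V_x)$ be its disintegration into probability measures. The *first variation* of $V$ is

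$$\delta V(X)=\int\operatorname{tr}(S\,DX(x))\,dV(x,S),\qquad X\in C^1_c(U;\mathbb R^n).$$

It is *locally bounded* if it is represented by a vector Radon measure.

The varifold is *rectifiable* if $\mu=\theta\mathcal H^k$ on a countably $k$-rectifiable set, with $\theta>0$, and $V_x$ is the Dirac mass at the approximate tangent plane $P(x)$. It is *integral* if, moreover, the multiplicity $\theta$ takes integer values.

Allard [2] proved first order rectifiability of the part of positive density when the first variation is locally bounded. For integral varifolds, second order rectifiability was obtained by Schätzle [20] in codimension one, under an integrability condition on the mean curvature. Menne [16] proved it for all integral varifolds with locally bounded first variation. Santilli [19] treated real multiplicities bounded below when the mean curvature is bounded. His argument also looks for points with many normal directions, and finds them by a maximum principle.

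Let $V$ be any $k$-varifold with locally bounded first variation, and put $M(x)=\int S\,dV_x(S)$. Then $0\le M\le I$ and $\operatorname{tr}M=k$, so $\operatorname{rank}M\ge k$. Moreover $\operatorname{div}(M\mu)=-\delta V$, so Theorem 2.1 applies. The range of $M(x)$ contains $V_x$-almost every plane $S$; when this range has dimension $k$, the measure $V_x$ is therefore a Dirac mass. Finally, if $V$ is rectifiable, $\mu$-almost every point belongs to $E_k(\mu)$. We obtain:

**THEOREM 2.3.** *Let $V$ be a $k$-varifold in $U$ with locally bounded first variation. There are countably many $k$-dimensional $C^2$ submanifolds $N_i$ that cover $E_k(\mu)$ up to a set null for both $\mathcal H^k$ and $\mu$. For $\mu$-almost every $x\in E_k(\mu)\cap N_i$, the measure $V_x$ is the Dirac mass at $T_xN_i$.*

*In particular, if $V$ is rectifiable, with any positive real multiplicity, then*

$$\mu\Big(U\setminus\bigcup_iN_i\Big)=0 .$$

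### 2.3. THE MEAN CURVATURE

In this subsection, $V$ is rectifiable, has locally bounded first variation, and satisfies $\theta\ge\theta_0>0$ $\mu$-almost everywhere. Its *generalized mean curvature* $H$ is defined by writing $\delta V$ as the sum of $-H\mu$ and a measure singular with respect to $\mu$.

The lower bound on $\theta$ gives the Sobolev inequality of Allard and Michael–Simon ([2], Sect. 7; [18]; see [17], Sect. 10, for this form):

$$\|u\|_{L^{k/(k-1)}(\mu)}\le C\Big(\int|P\nabla u|\,d\mu+\int|u|\,d|\delta V|\Big),\qquad u\in C^1_c(U). \tag{11}$$

The exponent is $+\infty$ when $k=1$.

In Euclidean space, the absolutely continuous part of a Laplacian that is a measure vanishes on every level set [3]. The next lemma is a counterpart on $V$. The test function in its proof is of a kind customary for equations with measure data (compare [5]).

**LEMMA 2.4.** *Let $f$ be of class $C^2$ on an open subset of $U$, and let $Z=\{f=0\}$. For $\mu$-almost every $x\in Z$,*

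$$\Phi(r):=\int_{B(x,r)}\Big(|P\nabla f|+\frac{|f|}r\Big)d\mu=o(r^{k+1})\quad\text{as }r\to0,$$

$$\operatorname{tr}\big(P(x)D^2f(x)\big)+\langle\nabla f(x),H(x)\rangle=0 .$$

*Proof.* We may assume that $f$ is defined on $U$. Consider the signed Radon measure

$$\sigma=\operatorname{tr}(PD^2f)\,\mu-\langle\nabla f,\delta V\rangle .$$

Its absolutely continuous part has density $a=\operatorname{tr}(PD^2f)+\langle\nabla f,H\rangle$. Computing $\delta V(u\nabla f)$ gives

$$\int\langle P\nabla u,P\nabla f\rangle\,d\mu=-\int u\,d\sigma,\qquad u\in C_c^1(U). \tag{12}$$

By Lemma 1.3, $P\nabla f=0$ $\mu$-almost everywhere on $Z$.

Write $B_r=B(x,r)$. By rectifiability and differentiation of measures, $\mu$-almost every $x\in Z$ satisfies, as $r\to0$,

$$r^{-k}\mu(B_r)\to\omega_k\theta(x)\in\,]0,+\infty[,\qquad\mu(B_r\setminus Z)=o(r^k),$$

$$|\delta V|(B_r)=O(r^k),\qquad|\sigma-a(x)\mu|(B_r)=o(r^k).$$

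Fix such a point. Below, $r$ is small and $C$ denotes constants independent of $r$. We have $|\sigma|(B_{2r})\le Cr^k$, and $|f|\le Cr$ on $B_{2r}$.

Let $q=k/(k-1)$ if $k\ge2$, and $q=2$ if $k=1$. Put

$$\Lambda=\Phi(2r)+r^{k+1},\qquad h=\Lambda r^{1-k},\qquad\eta=r+r^{-k}\mu(B_r\setminus Z).$$

Thus $\eta>0$ and $\eta\to0$. Choose $\chi\in C_c^1(B_{2r})$ with $0\le\chi\le1$, $\chi=1$ on $B_r$, and $|\nabla\chi|\le2/r$.

For $u=\chi f$, the right side of (11) is at most $C\Lambda$. Both for $k=1$ and for $k\ge2$, this implies

$$\int_{B_r}|f|^q\,d\mu\le Cr^kh^q. \tag{13}$$

Since $f$ vanishes on $Z$, Hölder's inequality gives

$$\frac1r\int_{B_r}|f|\,d\mu\le C\eta^{1-1/q}\Lambda. \tag{14}$$

To estimate the gradient, put

$$\tau=h\eta^{-1/q},\qquad\beta(s)=\int_0^s(1+|v|/\tau)^{-q}\,dv .$$

Then $\beta$ is of class $C^1$ and $|\beta|\le\tau/(q-1)$. Taking $u=\chi\beta(f)$ in (12), we get

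$$\int_{B_r}\beta'(f)|P\nabla f|^2\,d\mu\le C\tau\Big(r^k+\frac{\Phi(2r)}r\Big)=\frac{C\tau\Lambda}r .$$

On the other hand, by (13),

$$\int_{B_r\setminus Z}\frac{d\mu}{\beta'(f)}\le C\big(\eta r^k+\tau^{-q}r^kh^q\big)\le C\eta r^k .$$

The Cauchy–Schwarz inequality on $B_r\setminus Z$ now gives

$$\Big(\int_{B_r}|P\nabla f|\,d\mu\Big)^2\le C\tau\Lambda\eta\,r^{k-1}=C\eta^{1-1/q}\Lambda^2. \tag{15}$$

Set $\Psi(r)=r^{-k-1}\Phi(r)$. By (14) and (15),

$$\Psi(r)\le o(1)\big(\Psi(2r)+1\big).$$

It follows that $\Psi(2^{-j})$ is bounded for large $j$, and then that it tends to $0$. Since $\Phi(r)\le2\Phi(r')$ for $r\le r'\le2r$, the first assertion follows.

Finally, (12) with $u=\chi$ gives

$$\Big|\int\chi\,d\sigma\Big|\le\frac2r\,\Phi(2r)=o(r^k).$$

But $\int\chi\,d\sigma=a(x)\int\chi\,d\mu+o(r^k)$, and $\int\chi\,d\mu\ge\mu(B_r)\ge r^k/C$. Hence $a(x)=0$. ∎

**THEOREM 2.5.** *Let $V$ be a rectifiable $k$-varifold in $U$ with locally bounded first variation and multiplicity bounded away from zero. Let $N\subset U$ be a $k$-dimensional $C^2$ submanifold, with mean curvature vector $H_N$. Then, for $\mu$-almost every $x\in N$,*

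$$(I-P(x))H(x)=H_N(x),\qquad\int_{B(x,r)}\operatorname{dist}(z,N)\,d\mu(z)=o(r^{k+2})\quad\text{as }r\to0 .$$

*Proof.* Locally, $N$ is the common zero set of $C^2$ functions $f_1,\dots,f_m$ with independent gradients. By Lemma 1.3, $P(x)$ is the projection on $T_xN$ for $\mu$-almost every $x\in N$. The Laplace–Beltrami operator of $N$ annihilates each $f_i$. At those points, therefore,

$$\operatorname{tr}(PD^2f_i)+\langle\nabla f_i,H_N\rangle=0 .$$

Comparing with Lemma 2.4, we find $\langle\nabla f_i,H-H_N\rangle=0$ $\mu$-almost everywhere on $N$. The $\nabla f_i$ span the normal space, so the first formula holds. The second follows from Lemma 2.4 and the local bound $\operatorname{dist}(\cdot,N)\le C\sum_i|f_i|$. ∎

**REMARKS.** 1) For integral varifolds, $H$ is almost everywhere normal to the tangent plane by Brakke's theorem ([6], Ch. 5). Together with Theorems 2.3 and 2.5, this recovers the main theorem of [16]. For real multiplicities a tangential part does occur: on a smooth submanifold with smooth positive $\theta$, one has $H=H_N+\nabla^N\log\theta$.

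2) In Theorem 2.3, $C^2$ cannot be replaced by $C^3$, even when $\delta V=0$. Let $g:\mathbb R\to\mathbb R$ be of class $C^2$ with $g''>0$. Give its graph the multiplicity $(1+g'^2)^{1/2}$, and add the vertical half-lines $\{y\}\times\,]-\infty,g(y)]$, weighted by $g''(y)\,dy$. The resulting $1$-varifold in $\mathbb R^2$ satisfies

$$\delta V(X)=\int\Big\langle(1,g'(y)),\frac d{dy}X(y,g(y))\Big\rangle dy+\int g''(y)X_2(y,g(y))\,dy=0 ,$$

and $E_1(\mu)$ is the graph of $g$.

If this graph meets a $C^3$ curve in a set of positive length, then $g''$ agrees with a $C^1$ function on a set of positive measure. This is impossible when $g''$ is chosen continuous and nowhere approximately differentiable. By contrast, stationary *integral* varifolds are rectifiable of class $C^\infty$ [7].

3) In the same example, $H=0$ while the curvature of the graph is nowhere zero. So Theorem 2.5 does not extend to all the varifolds covered by Theorem 2.3. The general theory of equation (10) in its probabilistic setting can be found in [8].
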